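# How often can a benign opponent change its strategy? Limits of adaptivity in finite partial monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartók, Zolghadr and Szepesvári showed that a hard partial-monitoring game has $\widetilde O(\sqrt T)$ regret against an i.i.d. opponent who avoids the cell boundaries that are not locally observable. We determine how far the i.i.d. assumption can be relaxed. Let the opponent keep a margin $\gamma$ from these boundaries but change its strategy $K$ times. In every hard game, $\widetilde O(\sqrt T)$ regret survives about $T^{3/4}$ changes fixed in advance, or about $T^{1/2}$ changes made in reaction to the learner, and no more. In Dynamic Pricing with at least seven prices, the two minimax rates are $\sqrt T+K^{2/3}/\gamma^2$ and $\sqrt T+K/\gamma^2$, capped at $T^{2/3}$ and up to logarithmic factors. One algorithm attains both without knowing $K$ or $\gamma$. Even linearly many changes are harmless if they are fixed in advance and separated by a large enough constant. No constant separation helps against a reacting opponent.

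## 1. Introduction

A finite partial-monitoring game is given by a loss matrix $L\in[0,1]^{N\times M}$ and a feedback matrix $H\in\Sigma^{N\times M}$, both known. In round $t\le T$ the opponent selects a *strategy* $p_t$ in the probability simplex $\Delta_M$, and the learner simultaneously selects an action $I_t\in\underline N=\{1,\dots,N\}$. An outcome $J_t$ is then drawn from $p_t$. The learner pays $L[I_t,J_t]$ but sees only $H[I_t,J_t]$.

The opponent is *oblivious* if $p_1,\dots,p_T$ is a fixed sequence. It is *reactive* if $p_t$ may depend on past actions, past outcomes and private randomness. With $\ell_i$ the $i$th row of $L$, the regret is
$$R_T=\max_{i\in\underline N}\ \mathbb E\sum_{t=1}^T(\ell_{I_t}-\ell_i)^\top p_t .$$

A hard game has minimax regret of order $T^{2/3}$. Bartók et al. (2012, Theorem 2) traced this difficulty to certain dangerous boundaries in $\Delta_M$. Their algorithm CBP has regret $\widetilde O(\sqrt T)$ whenever $p_t$ is constant and bounded away from them.

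The set of such benign strategies is not convex, so an opponent who moves within it can be dangerous on average. We ask how much movement it takes to make the game hard again.

### 1.1. Related work

Finite games were classified into trivial, easy, hard and hopeless ones by Bartók et al. (2011; 2014). For i.i.d. opponents, Komiyama et al. (2015) found the optimal asymptotic individual regret, and Kirschner et al. (2023) treated convex constraints on the strategy.

For hard games with non-i.i.d. opponents, the closest guarantees are the best-of-both-worlds bounds of Tsuchiya et al. (2023) and Tsuchiya & Ito (2024). These improve on $T^{2/3}$ when one action remains uniquely optimal, up to a sublinear amount of corruption. A single change of the optimal action in mid-game is already a linear amount. The bounds of Mitra & Gopalan (2019) depend on the variation of the realized losses, which is also linear for a noisy opponent. Tracking the current best action gives bounds of order $\sqrt{KT}$ even in bandits (Auer et al., 2002).

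We borrow several ideas.

- Neu & Zhivotovskiy (2020) showed that an abstention option slightly better than a coin toss speeds up prediction with full information.
- Qian & Wei (2026) used negative regret to pay for exploration in bandits. Following Marinov & Zimmert (2021), they also used an opponent who withdraws a change once it is noticed.
- The minimax argument with a logarithmic barrier in Lemma 1 follows Lattimore & György (2021) and Lattimore (2022).
- Randomly scheduled runs of many lengths appear in Auer et al. (2019) and Wei & Luo (2021).
- Paths of neighboring cells, and the invisible direction in Section 5.1, come from Bartók et al. (2011; 2012).

### 1.2. Contributions

We prove lower bounds against benign opponents who change their strategy (Theorems 3 and 4). We also give algorithms that show where these bounds are tight (Theorems 1 and 2).

The table gives the minimax regret of Dynamic Pricing with $N\ge7$, for small $\gamma$ and up to logarithmic factors. In the second row, $D$ and $\gamma$ are fixed as $T$ grows.

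| Restriction | Oblivious | Reactive |
|---|---|---|
| At most $K\ge1$ changes | $\min\{T^{2/3},\sqrt T+K^{2/3}/\gamma^2\}$ | $\min\{T^{2/3},\sqrt T+K/\gamma^2\}$ |
| Changes at least $D$ rounds apart | $T^{2/3}$ if $D\le c/\gamma^3$; $\sqrt T$ if $D\ge C/\gamma^3$ | $T^{2/3}$ for every $D$ |

The upper bounds, the thresholds $K\approx T^{3/4}$ and $K\approx T^{1/2}$, and the lower right entry hold in every hard game. We prove the dependence on $\gamma$ optimal only for Dynamic Pricing.

## 2. Definitions and notations

Definitions 1 and 2 are those of Bartók et al. (2011; 2012). Write $\delta_i(p)=\ell_i^\top p-\min_k\ell_k^\top p$.

**Definition 1** (Cells and neighbors). The *cell* of action $i$ is $\mathcal C_i=\{p\in\Delta_M:\delta_i(p)=0\}$. The action is *Pareto-optimal* if its cell has dimension $M-1$. Two such actions are *neighbors* if $\mathcal C_i\cap\mathcal C_j$ has dimension $M-2$. In that case $N^+_{i,j}=\{k:\mathcal C_i\cap\mathcal C_j\subseteq\mathcal C_k\}$.

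**Definition 2** (Observability). The *signal matrix* $S_k$ maps a strategy to the distribution of the feedback of action $k$. The game is *globally observable* if every $\ell_i-\ell_j$ lies in $\sum_k\operatorname{Im}S_k^\top$. A neighboring pair is *locally observable* if $\ell_i-\ell_j\in\sum_{k\in N^+_{i,j}}\operatorname{Im}S_k^\top$.

We call the remaining neighboring pairs *dangerous* and denote their set by $\mathcal D$. Throughout, the game is *hard*, meaning that it is globally observable and $\mathcal D\neq\emptyset$.

**Definition 3** (Margin). For $d=\{i,j\}\in\mathcal D$, let $\ell_d=(\ell_i+\ell_j)/2$. The *margin* of $p$ is
$$\gamma(p)=\min_{d\in\mathcal D}\ell_d^\top p-\min_{k\in\underline N}\ell_k^\top p .$$

The margin is continuous and vanishes exactly on the boundaries of dangerous pairs. So the hypothesis that Bartók et al. (2012) place on a set $\Delta'$ of strategies is equivalent to $\inf_{p\in\Delta'}\gamma(p)>0$.

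**Definition 4** (Opponents). An opponent is *$\gamma$-benign* if $\gamma(p_t)\ge\gamma$ for all $t$. A *change* is a time $t$ with $p_{t+1}\ne p_t$. A *stretch* is an interval of rounds on which $p_t$ is constant. The opponent is *$D$-slow* if any two changes are at least $D$ rounds apart. For randomized opponents, such restrictions must hold almost surely.

We use two standard facts.

**(F1)** If $k\in N^+_{i,j}$, then $\ell_k$ is a convex combination of $\ell_i$ and $\ell_j$.

Indeed, $\ell_k-\ell_i$ and $\ell_j-\ell_i\ne0$ both vanish on the hyperplane spanned by $\mathcal C_i\cap\mathcal C_j$. Hence $\ell_k=(1-x)\ell_i+x\ell_j$, and evaluating inside the two cells gives $0\le x\le1$.

**(F2)** There is $W\ge1$ such that $|(\ell_i-\ell_j)^\top z|\le W\max_k\|S_kz\|_1$ for all $i,j,z$. For a locally observable pair, the maximum may be restricted to $N^+_{i,j}$. This follows directly from Definition 2.

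The letters $c,C$ denote positive constants that depend only on the game and may change between occurrences. We assume $T\ge3$.

## 3. The proposed algorithm

The algorithm consists of a *master* and a *deputy*. In each round the master makes a *move* in $\underline N\cup\mathcal D$: it either plays an action or delegates a dangerous pair $d$ to the deputy. The master treats a delegation as having loss vector $\ell_d$ and no feedback.

Under a benign strategy, some action beats $\ell_d$ by $\gamma$. If the strategy persists, the deputy can find that action, and its gain pays for the master's exploration.

Let $U=\{u\in\Delta_N:u_a\ge1/(NT)\text{ for all }a\}$, and define
$$\ell_u=\sum_au_a\ell_a,\qquad \Phi(u,w)=\sum_a\Big(\frac{u_a}{w_a}-1-\log\frac{u_a}{w_a}\Big)\ge0 .$$
The master keeps a state $w\in U$. It uses the following rule, which credits each delegation with a discount $g$. The proof is in Section 4.

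**Lemma 1.** *Let $g\in(0,1]$, $\lambda=8N^2W^2/g^2$ and $w\in U$. One can randomly choose a move $k$, and a new state $w'\in U$ depending on that move's feedback, so that for every $u\in U$ and every outcome $j$,*
$$\mathbb E\Big[\ell_k[j]-g\,\mathbb I\{k\in\mathcal D\}-\ell_u[j]+\lambda\Phi(u,w')-\lambda\Phi(u,w)\Big]\le \frac{g^2}4 .\tag{1}$$

The deputy numbers the delegated rounds $n=1,2,\dots$. Its *default* is to play a uniformly random member of the delegated pair. Occasionally it starts a *run* of some length $\tau$, which covers the current delegated round and the next $\tau-1$. An index $n$ is *free* if no earlier run covers it.

A run has $N+1$ experts: the $N$ actions and the default. In each of its rounds it explores with probability $\rho=\tau^{-1/3}$, by playing a uniformly random action. Otherwise it follows an expert drawn from a weight vector.

By global observability, there are functions $f_a$ with
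$$L[a,j]-L[1,j]=\sum_kf_a(k,H[k,j]).$$
The loss estimate of action $a$ is $\hat y_a=(N/\rho)f_a(I_t,H[I_t,J_t])$ in an exploring round, and $0$ otherwise. The estimate of the default is the average over the delegated pair. The weights start uniform and are updated by projected gradient descent on the simplex, with step size $\tau^{-2/3}$.

---

**Algorithm 1**

**Input:** $L,H,T$.

**Master.** For $e=0,1,2,\dots$:
1. Set $g_e=2^{-e}T^{-1/4}$ and reset $w$ to uniform.
2. In each round, choose the move and update $w$ by Lemma 1 with $g=g_e$.
3. End the epoch after $\lceil g_e^{-3}\rceil$ delegations.

**Deputy.** At the $n$th delegation, counted over all epochs:
1. If $n$ is free, start at most one run. Each length $\tau\in\{1,8,64,\dots\}$ with $\tau\le n$ is chosen with probability $\frac12n^{-1/3}\tau^{-2/3}$.
2. If a run covers $n$, follow it. Otherwise play the default.

---

The probabilities in the deputy's first step sum to at most $2/3$. The deputy passes no information to the master, and this matters for the oblivious bound.

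**Computational complexity.** The master's rule solves a finite-dimensional minimax problem. We use only its existence and make no claim about running time.

## 4. Analysis of the algorithm

**Theorem 1.** *Algorithm 1 satisfies all of the following.*

*(a) Against every opponent, $R_T\le CT^{2/3}\log T$.*

*(b) Against an oblivious opponent whose sequence consists of stretches of lengths $T_s$ and margins $\gamma_s\ge0$,*
$$R_T\le C\sqrt T\log T+C\Big(\sum_s\min\{T_s,\gamma_s^{-3}\}\Big)^{2/3}\log^3T .$$

*(c) Against a reactive $\gamma$-benign opponent with at most $K$ changes,*
$$R_T\le C\sqrt T\log T+C(K+1)\gamma^{-2}\log^3T .$$

Part (b) says that at most $\gamma_s^{-3}$ rounds of each stretch count as hard. For a $\gamma$-benign opponent with $K$ changes it gives $\widetilde O(\sqrt T+(K+1)^{2/3}\gamma^{-2})$. At $K=0$ this is the guarantee of CBP, up to logarithms.

We first prove Lemma 1, using the following geometric observation.

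**Lemma 2.** *Let $i$ be Pareto-optimal, with $\delta_i(m)=0<\delta_i(m')$. Then there are neighbors $j,j'$ such that $x=|(\ell_j-\ell_{j'})^\top(m'-m)|$ satisfies*
$$\max\{\delta_i(m'),\delta_j(m),\delta_{j'}(m)\}\le Nx .$$

*Proof.* Perturb $m$ into the interior of $\mathcal C_i$, and perturb $m'$ generically. The segment between them then passes from cell to cell only through $(M-2)$-dimensional boundaries. This gives a path of neighbors $i=i_0,\dots,i_r$ with $r<N$.

Let the perturbations tend to zero along a sequence on which the path is fixed. Then $i_r$ is optimal under $m'$, so $r\ge1$. Also, $i_{s-1}$ and $i_s$ tie somewhere on $[m,m']$. At both endpoints their losses therefore differ by at most $x_s=|(\ell_{i_{s-1}}-\ell_{i_s})^\top(m'-m)|$. Take the pair with the largest $x_s$ and sum along the path. ∎

*Proof of Lemma 1.* The bracket in (1) is affine in $u$, since the terms $\log u_a$ cancel. So only finitely many pairs $(u,j)$ matter. The pure choices of a move and an update map form a compact set, on which the bracket is continuous. By the minimax theorem, it suffices to answer each joint distribution of $(u,J)$ with one pure choice under which the bracket has mean at most $g^2/4$.

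Put $\bar u=\mathbb Eu$, $m=\mathbb Ee_J$ and $m_a=\mathbb E[u_ae_J]/\bar u_a$, so that $m=\sum_a\bar u_am_a$. For $k\in\mathcal D$ let $S_k$ be the all-ones row. After move $k$, take $w'$ to be the conditional mean of $u$ given the feedback $y$:
$$w'_a=\bar u_a\,(S_km_a)_y/(S_km)_y .$$
Since $\mathbb E[u_a/w'_a]=1$,
$$\mathbb E[\Phi(u,w)-\Phi(u,w')]=\Phi(\bar u,w)+\sum_a\mathrm{KL}(S_km\,\|\,S_km_a).$$

Let $i$ be Pareto-optimal and optimal under $m$, and let $m'$ maximize $\delta_i$ among the $m_a$. By Pinsker's inequality, the mean of the bracket is at most
$$r(k)-g\,\mathbb I\{k\in\mathcal D\}-\tfrac\lambda2\|S_k(m'-m)\|_1^2,\tag{2}$$
where
$$r(k)=\ell_k^\top m-\sum_a\bar u_a\ell_a^\top m_a\le\min\{1,\ (\ell_k-\ell_i)^\top m+\delta_i(m')\}.$$

If $\delta_i(m')=0$, take $k=i$. Otherwise take $j,j',x$ from Lemma 2. There are three cases.

1. *The pair is locally observable.* By (F2), some $k\in N^+_{j,j'}$ has $\|S_k(m'-m)\|_1\ge x/W$. By (F1), $r(k)\le2Nx$. So (2) is at most $2Nx-\lambda x^2/(2W^2)\le g^2/4$.
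2. *The pair is dangerous and $2Nx\le g$.* Delegate it. Then (2) is at most $2Nx-g\le0$.
3. *The pair is dangerous and $2Nx>g$.* By (F2), some action $k$ has $\|S_k(m'-m)\|_1\ge g/(2NW)$. Then (2) is at most $1-1=0$. ∎

Define the *gain* $\Gamma$ of a run as the largest of the sums $\sum_t(\ell_{d_t}-\ell_a)^\top p_t$, $a\in\underline N$, or zero if all are negative. Here $d_t$ is the delegated pair, and $t$ ranges over the rounds of the run that occur within the horizon. The next lemma is the usual forced-exploration bound (Cesa-Bianchi et al., 2006).

**Lemma 3.** *Against any opponent, and conditionally on the history at its start, a run of length $\tau$ satisfies*
$$\mathbb E\Big[\sum_t(\ell_{I_t}-\ell_{d_t})^\top p_t+\Gamma\Big]\le C_1\tau^{2/3}.$$

*Proof.* The left side is the expected regret to the best expert in hindsight. The estimates $\hat y_t$ are conditionally unbiased for the experts' losses minus $\ell_1^\top p_t$. Their conditional second moments are at most $C/\rho$.

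With step size $\eta$, gradient descent has regret at most $1/\eta+\frac\eta2\sum_t\|\hat y_t\|_2^2$ on the estimates, for every realization (Zinkevich, 2003). Each expert's cumulative estimation error is a martingale, so the largest absolute error has mean at most $C\sqrt{\tau/\rho}$. Exploration adds at most $\rho\tau$. With $\rho=\tau^{-1/3}$ and $\eta=\tau^{-2/3}$, every term has mean $O(\tau^{2/3})$. ∎

*Proof of Theorem 1.* Let $A_t$ be the master's move and $\nu$ the total number of delegations.

*The master.* Fix $i$ and sum (1) with $u=(1-1/T)e_i+\mathbf 1/(NT)$. At the start of an epoch, $\Phi(u,w)\le N\log T$. The discounts in epoch $e$ total at most $2g_e^{-2}$. So each epoch that is started contributes at most $Cg_e^{-2}\log T$.

The right sides of (1) total at most $\sqrt T/4$, and replacing $\ell_u$ by $\ell_i$ costs at most $1$. If an epoch $e\ge1$ is started, then $g_e^{-2}\le4\nu^{2/3}$. Summing a geometric series gives
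$$\mathbb E\sum_t(\ell_{A_t}-\ell_i)^\top p_t\le C\big(\sqrt T+\mathbb E\nu^{2/3}\big)\log T .$$

*The deputy.* Let $Z=\sum_{n\text{ free}}n^{-1/3}$. Denoting a run by its first index and its length,
$$\nu^{2/3}\le\sum_{n\le\nu}n^{-1/3}\le Z+\sum_{\text{runs }(n,\tau)}\tau n^{-1/3}.$$
The expected contribution of a free index $n$ to the last sum is $\frac12n^{-1/3}\sum_{\tau\le n}(\tau/n)^{1/3}\le n^{-1/3}$. Hence $\mathbb E\nu^{2/3}\le2\mathbb EZ$. In the same way, $\mathbb E\sum_{\text{runs}}\tau^{2/3}\le C\,\mathbb EZ\log T$.

Outside runs, the deputy's expected loss equals the loss charged to the master. With Lemma 3 we obtain, for some $\Lambda=C\log T\ge1$,
$$R_T\le\Lambda\sqrt T+\Lambda\,\mathbb EZ-\mathbb E\sum_{\text{runs}}\Gamma .\tag{3}$$
Part (a) follows because $Z\le\frac32T^{2/3}$ and $\Gamma\ge0$.

For $\gamma>0$, let $\tau(\gamma)$ be the least power of $8$ with $\gamma\tau^{1/3}\ge2\Lambda$, and let $\tau(0)=\infty$. Then $\tau(\gamma)\le(4\Lambda/\gamma)^3$. A run of length $\tau=\tau(\gamma)$ that is completed inside a stretch of margin at least $\gamma$ has
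$$\Gamma\ge\gamma\tau\ge2\Lambda\tau^{2/3}.\tag{4}$$

*Part (b).* The opponent ignores the learner, and the master ignores the deputy. So the master's whole trajectory is independent of the deputy's coins. Condition on this trajectory.

Let $\tau_s=\tau(\gamma_s)$. Call an index $n$ in stretch $s$ *good* if $n\ge\tau_s$ and the indices $n,\dots,n+\tau_s-1$ all occur in that stretch. At most $b=\sum_s\min\{T_s,2\tau_s\}$ indices are not good.

At a free good index, a run of length $\tau_s$ starts with probability $\frac12n^{-1/3}\tau_s^{-2/3}$. By (4), the expected gain is at least $\Lambda n^{-1/3}$, which cancels this index's term of $\Lambda Z$. The remaining indices contribute at most $\frac32b^{2/3}$ to $Z$. Thus $R_T\le\Lambda\sqrt T+\frac32\Lambda b^{2/3}$, which gives (b).

*Part (c).* Let $\tau=\tau(\gamma)$. The expected number of runs of length $\tau$ is
$$\tfrac12\tau^{-2/3}\,\mathbb E\sum_{n\ge\tau,\ n\text{ free}}n^{-1/3}\ge\tfrac12\tau^{-2/3}\,\mathbb EZ-1 .$$
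Runs span disjoint time intervals. So at most $K$ of them contain a change, and at most one is unfinished. By (4),
$$\mathbb E\sum_{\text{runs}}\Gamma\ge\Lambda\,\mathbb EZ-2(K+2)\Lambda\tau^{2/3}.$$
Substituting into (3) proves (c). ∎

If the changes are evenly spread, there may be many more of them.

**Theorem 2.** *For every $\gamma\in(0,1]$ there is an algorithm with*
$$R_T\le C\gamma^{-3}(\sqrt T+\gamma^{-2})\log T$$
*against every oblivious, $\gamma$-benign, $D$-slow opponent with $D\ge C\gamma^{-3}$.*

*Proof.* Let $\tau=\lceil(4C_1/\gamma)^3\rceil$ and assume $D\ge2\tau$. Cut time into blocks of $2\tau$ rounds. The master moves once per block, in a single epoch with $g=\min\{\gamma/4,T^{-1/4}\}$.

If the master chooses an action, repeat it throughout the block and report the feedback of one uniformly random round. This simulates one round against the block's average strategy $\bar p$.

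If the master delegates $d$, perform two runs of length $\tau$. At least one contains no change and has gain at least $\gamma\tau$. By Lemma 3, the expected loss in the block is at most
$$2\tau\,\ell_d^\top\bar p+2C_1\tau^{2/3}-\gamma\tau\le2\tau(\ell_d^\top\bar p-g).$$
So the discount in (1) is earned. Summing (1) over the blocks, and allowing for a final incomplete block, gives
$$R_T\le2\tau\lambda N\log T+g^2T/4+1+2\tau .\qquad∎$$

## 5. Lower bounds

All our opponents follow one plan. They draw a uniform sign $\theta$, which names a comparator action $i_\theta$. They conceal $\theta$ up to a stopping time $\sigma$, and then settle on a benign strategy $q_\theta$ under which $i_\theta$ is optimal. Only certain costly actions, called *queries*, carry information. We write $Q$ for the number of queries up to time $\sigma$.

Let $\bar R$ be the expected regret to $i_\theta$, averaged over all randomness. Some value of $\theta$ gives $R_T\ge\bar R$. If the construction ignores the learner, some fixed sequence of strategies does too.

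We use the following consequence of Bayes' rule. If an observation has probabilities $P_+$ and $P_-$ under the two values of a sign, it moves the posterior mean of that sign by at most
$$|P_+-P_-|/\min\{P_+,P_-\}.\tag{5}$$

**Lemma 4.** *Let $(\mathcal G_t)$ be a filtration, let $\mu_t=\mathbb E[\theta\mid\mathcal G_t]$ with $\mu_0=0$, and let $\sigma\le n$ be a stopping time. Suppose that up to time $\sigma$, $\mu_t$ moves in at most $Q$ rounds, each time by at most $B\varepsilon$. Then, for any $\mathcal G_{t-1}$-measurable $a_t\in[-1,1]$,*
$$\mathbb E\sum_{t\le\sigma}\varepsilon(1-a_t\theta)\ge\tfrac12\varepsilon\,\mathbb E\sigma-\tfrac12B^2\varepsilon^3n\,\mathbb EQ .$$

*Proof.* Martingale increments are orthogonal, so $\mathbb E\mu_{t\wedge\sigma}^2\le B^2\varepsilon^2\mathbb EQ$. Condition the $t$th term on $\mathcal G_{t-1}$, and use $1-a_t\mu_{t-1}\ge(1-\mu_{t-1}^2)/2$. ∎

### 5.1. An arbitrary hard game

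**Theorem 3.** *Every hard game has two strategies $q_+,q_-$ of positive margin with the following property. For every algorithm and every $K\ge1$, each of the following opponents exists and uses only $q_+$ and $q_-$:*

*(a) an oblivious one with at most $K$ changes and $R_T\ge c\min\{K,T\}^{2/3}$;*

*(b) a reactive one with at most $K$ changes and $R_T\ge c\min\{K,T^{2/3}\}$;*

*(c) for $T\ge C$ and any integer $1\le D\le T^{1/8}$, a reactive $D$-slow one with $R_T\ge c(T/D^2)^{2/3}$.*

*Proof.* Fix $\{i_+,i_-\}\in\mathcal D$ and a point $p^0$ in the relative interior of their common boundary. This point has full support. Otherwise $\ell_{i_+}-\ell_{i_-}$ would be a nonzero multiple of a coordinate vector, and one of the two cells would have empty interior.

The actions optimal under $p^0$ are exactly those of $N^+_{i_+,i_-}$. Call all other actions queries. Since the pair is dangerous, there is a vector $z$ with $(\ell_{i_-}-\ell_{i_+})^\top z=2$ and $S_kz=0$ for every non-query $k$. In particular, its coordinates sum to zero.

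By (F1), a non-query has $\ell_k=\frac{1+a_k}2\ell_{i_+}+\frac{1-a_k}2\ell_{i_-}$ with $|a_k|\le1$. Put $a_k=0$ for queries. For small enough $\beta,\varepsilon_0\in(0,1]$ and all $0\le\varepsilon\le\varepsilon_0$, the point $p^0+\varepsilon\theta z$ is a strategy and
$$(\ell_k-\ell_{i_\theta})^\top(p^0+\varepsilon\theta z)\ge\varepsilon(1-a_k\theta)+\beta\,\mathbb I\{k\text{ is a query}\}.\tag{6}$$
Let $q_\pm=p^0\pm\varepsilon_0z$. By (6), every action optimal under $q_\theta$ has the same loss vector as $i_\theta$. So both margins are positive.

Fix $\varepsilon\le\varepsilon_0/2$. A *fresh sign* is a variable $\xi=\pm1$, drawn independently given $\theta$, with mean $\theta\varepsilon/\varepsilon_0$. After drawing one, the opponent plays $q_\xi$. We call $\xi$ *revealed* once a query has been made while it is in force.

Let $\mathcal G_t$ contain the learner's random seed, its feedback up to time $t\wedge\sigma$, and the signs revealed by then. Non-queries cannot distinguish $q_+$ from $q_-$. So $\mu_t$ moves only when a sign is revealed, and by (5), Lemma 4 applies with $B=4/\varepsilon_0$.

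While the current sign is unrevealed, $\mathbb E[p_t\mid\mathcal G_{t-1},\theta]=p^0+\varepsilon\theta z$. Suppose this holds in every round up to $\sigma\le n$, and let $\varepsilon=c_1n^{-1/3}$ with $c_1$ small. Then (6) and Lemma 4 give
$$\bar R\ge\tfrac12\,\mathbb E[\varepsilon\sigma+\beta Q].\tag{7}$$

*Part (a).* Draw a fresh sign in each of the first $\sigma=n=\min\{K,T\}$ rounds, and apply (7).

*Part (b).* Draw a fresh sign at the start and after each query. Let $\sigma$ be the time of the $K$th query, or $T$ if there is none, and take $n=T$. Including the move to $q_\theta$, there are at most $K$ changes. Either $\sigma=T$ or $Q=K$, so (7) gives $\bar R\ge\frac12\min\{\varepsilon T,\beta K\}$.

*Part (c).* A slow opponent cannot replace a sign it has only just drawn, so it must also conceal when it draws one. Put
$$\varepsilon=(D^2/T)^{1/3},\qquad Q_0=\lceil c_2\varepsilon^{-2}\rceil,\qquad\eta=\beta/(4D),$$
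and cut time into blocks of $D$ rounds. The opponent alternates between *resting*, when it plays $q_+$, and *hiding*, when it plays $q_\xi$ for one fresh sign.

- It begins by resting.
- After each block spent entirely resting, it starts hiding with probability $\eta$.
- A hiding period ends as soon as it has lasted at least $D$ rounds and contains a query.

Let $\sigma$ be the time of the $Q_0$th query, or $T$ if there is none. After $\sigma$ the opponent holds its current strategy for $D$ rounds and then plays $q_\theta$. It is therefore $D$-slow. Add to $\mathcal G_t$ the coins tossed up to the start of round $t+1$. Lemma 4 still applies.

Call a hiding round *exposed* if its sign was revealed in an earlier round. This can happen only in the first block of a hiding period, after a query in that block. Until the first query in a block, the feedback is independent of that block's coin. Hence so is the event that the block contains a query. Given $\theta$, the expected number of exposed rounds up to $\sigma$ is thus at most
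$$D\eta\,\mathbb E[Q\mid\theta]=\tfrac\beta4\,\mathbb E[Q\mid\theta].$$

Given $\theta=+1$, inequality (6) shows that each resting round and each unexposed hiding round has conditional regret at least $\beta\,\mathbb I\{\text{query}\}$. An exposed round falls short of this by at most $2$. So the opponent with $\theta=+1$ forces
$$R_T\ge\tfrac\beta2\,\mathbb E[Q\mid\theta=+1]-D .$$
If $\mathbb P(\sigma<T\mid\theta=+1)\ge\frac12$, this is at least $\beta Q_0/4-D$. That proves the claim, since $\varepsilon^{-2}\ge\sqrt T$ and $D\le T^{1/8}$.

Otherwise $\mathbb E\sigma\ge T/4$. At most $Q_0$ resting periods begin by time $\sigma$, and each has expected length at most $2D+D/\eta$. So the expected number of resting or exposed rounds is at most $CD^2Q_0$. Use (6) in all other rounds, together with Lemma 4 and $\varepsilon^3T=D^2$:
$$\bar R\ge\varepsilon T/8-CD^2Q_0=D^2\big(\varepsilon^{-2}/8-CQ_0\big).$$
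For small $c_2$ and large $T$, this is at least $\varepsilon^{-2}/16$. ∎

Theorems 1 and 3 give the limit to which the guarantee of CBP can be extended.

**Corollary 1.** *Fix any hard game and any sufficiently small $\gamma>0$. Regret $\widetilde O(\sqrt T)$ is achievable against all oblivious $\gamma$-benign opponents with at most $K$ changes if and only if $K=\widetilde O(T^{3/4})$. Against reactive ones, it is achievable if and only if $K=\widetilde O(T^{1/2})$.*

### 5.2. Dynamic Pricing

In Dynamic Pricing, $M=N$. Price $i$ has loss $j-i$ if the buyer's value $j$ is at least $i$, and a fixed loss $\kappa>0$ otherwise. The seller learns only whether a sale occurred. Rescaling the losses to $[0,1]$ affects only constants.

The next construction adds two decoy prices. One of them is always the best price, which keeps the opponent benign. But learning which one costs more than it earns.

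**Theorem 4.** *In Dynamic Pricing with $N\ge7$ there is $\gamma_0>0$ such that, for all $0<\gamma\le\gamma_0$, all $K\ge1$ and every algorithm, each of the following $\gamma$-benign opponents exists and makes at most $K$ changes:*

*(a) an oblivious, $c\gamma^{-3}$-slow one with $R_T\ge c\min\{K^{2/3}\gamma^{-2},T^{2/3}\}$;*

*(b) a reactive one with $R_T\ge c\min\{K\gamma^{-2},T^{2/3}\}$.*

*Proof.* Describe a strategy by $F_i=\mathbb P(J\ge i)$, with $F_1=1$. Price $i$ observes a Bernoulli$(F_i)$ variable, and
$$\ell_i^\top p=\sum_{j>i}F_j+\kappa(1-F_i),\qquad(\ell_{i+1}-\ell_i)^\top p=\kappa F_i-(1+\kappa)F_{i+1}.$$
These differences are an invertible affine function of $(F_2,\dots,F_N)$. They all vanish at the full-support strategy $F_i=(\kappa/(1+\kappa))^{i-1}$. So there is a nearby full-support strategy $F^0$ under which exactly the prices $1,3,5,7$ are optimal.

Call the other prices queries. Let $i_+=1$ and $i_-=3$. Let $q_\theta$ be the point mass at the value $i_\theta$, which has positive margin.

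For signs $\theta,\xi$ and $0<4\varepsilon\le h\le h_0$, change three coordinates of $F^0$:
$$F_2=F_2^0-2\varepsilon\theta,\qquad F_4=F_4^0-h(1-2\xi),\qquad F_6=F_6^0-4h\xi .$$
Relative to price $3$, the prices $1,3,5,7$ now have losses
$$-2\varepsilon\theta,\qquad0,\qquad h(1-2\xi),\qquad h(1+2\xi).$$
For small $h_0$ this defines a strategy $p^{\theta,\xi}$ whose probabilities are bounded away from zero. Its best price beats all others by at least $h/2$, so its margin is at least $h/4$.

For some $\beta>0$ and $a_k\in\{0,\pm1\}$,
$$(\ell_k-\ell_{i_\theta})^\top p^{\theta,\xi}\ge\varepsilon(1-a_k\theta)+h|b_k|(1-2b_k\xi)+\beta\,\mathbb I\{k\text{ is a query}\},\tag{8}$$
where $b_5=1$, $b_7=-1$ and all other $b_k$ are zero.

Up to time $\sigma$, the opponent plays $p^{\theta,\xi}$ with an independent uniform sign $\xi$ in each stretch. The ends of the stretches will be functions of the learner's actions and feedback. Let $\mathcal G_t$ contain the learner's seed and its feedback up to time $t\wedge\sigma$.

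The sign $\theta$ affects only the feedback of price $2$, and $\xi$ affects only that of prices $4$ and $6$. So the posterior factorizes. Let $\chi$ be the posterior mean of the current $\xi$, which is zero at the start of each stretch. By (5), $\mu$ and $\chi$ move only at queries, by at most $B\varepsilon$ and $Bh$ respectively, for a constant $B$. Orthogonality gives
$$\mathbb E\chi^2\le B^2h^2\,\mathbb EQ_s\tag{9}$$
at any stopping time within stretch $s$, where $Q_s$ counts the queries in that stretch.

Choose $\gamma_0,c_1\le h_0/4$ with $c_1^3\le\beta/(256B^2)$, and set $h=4\max\{\gamma,c_1T^{-1/3}\}$. If $\sigma\le n$ and $\varepsilon=c_1n^{-1/3}$, Lemma 4 shows that the first and third terms of (8) together contribute at least
$$\tfrac12\,\mathbb E[\varepsilon\sigma+\beta Q].\tag{10}$$
The middle term has conditional mean at least $h|b_k|(1-2|\chi|)$.

*Part (a).* Use stretches of length $\tau=\lfloor\beta/(2B^2h^3)\rfloor$, and let $\sigma=n=\min\{K\tau,T\}$. For small $h_0$, both $\tau$ and $T$ are at least $(4c_1/h)^3$. Hence $4\varepsilon\le h$, as required.

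Since $1-2|\chi|\ge-\chi^2$, inequality (9) shows that the middle terms total at least
$$-\tau B^2h^3\,\mathbb EQ\ge-\tfrac\beta2\,\mathbb EQ .$$
Adding (10) gives $\bar R\ge c_1n^{2/3}/2$. If $h=4\gamma$, then $\tau\ge(c_1/\gamma)^3$. Otherwise $\tau\ge T$, so $n=T$ and no change occurs. In both cases (a) follows.

*Part (b).* End a stretch as soon as $|\chi|\ge1/2$. The opponent can compute $\chi$ from the past actions and outcomes. Let $\sigma$ be the end of the $K$th stretch, or $T$ if that comes first, and take $n=T$.

Every round begins with $|\chi|<1/2$, so the middle terms have nonnegative means. Let $X$ count the stretches that reach $|\chi|\ge1/2$. Summing (9) over the stretches gives $\mathbb EX/4\le B^2h^2\,\mathbb EQ$. Either $\sigma=T$ or $X=K$, so (10) yields
$$\bar R\ge\mathbb E\Big[\frac{\varepsilon\sigma}2+\frac{\beta X}{8B^2h^2}\Big]\ge\min\Big\{\frac{c_1T^{2/3}}2,\ \frac{\beta K}{8B^2h^2}\Big\}.$$
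Substituting the value of $h$ proves (b). ∎

**Corollary 2.** *In Dynamic Pricing with $N\ge7$, uniformly over $K\ge1$ and sufficiently small $\gamma>0$, the minimax regret against $\gamma$-benign opponents with at most $K$ changes is*
$$\widetilde\Theta\big(\min\{T^{2/3},\sqrt T+K^{2/3}\gamma^{-2}\}\big)\quad\text{and}\quad\widetilde\Theta\big(\min\{T^{2/3},\sqrt T+K\gamma^{-2}\}\big)$$
*in the oblivious and reactive cases respectively. For fixed small $\gamma$, the same rates hold in every hard game that has a locally observable pair.*

*Proof.* Only the lower bound $c\sqrt T$ remains. Take a locally observable pair, such as two consecutive prices, and a point $p^0$ in the relative interior of its boundary. By (F1), any neighboring pair optimal under $p^0$ has the same two loss vectors, so it is locally observable too. Thus $\gamma(p^0)>0$.

Let the opponent always play $p^0+\varepsilon\theta z$, where $z$ sums to zero and changes the pair's loss difference by $2$. As in (6), each round has regret at least $\varepsilon(1-a_{I_t}\theta)$. Lemma 4 with $Q=\sigma=T$ and $\varepsilon=c/\sqrt T$ gives the bound. ∎

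*Remark 1.* Theorem 4(a) with $K=T$ shows that the spacing $\gamma^{-3}$ in Theorem 2 is optimal up to a constant factor. Theorem 3(c) shows that Theorem 2 fails for reactive opponents, however large its constant is made. We have not determined the reactive rate when $D$ grows polynomially with $T$.
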